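# Identification by probing: fewer partial derivatives for convex problems with ℓ₁-bounded solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active-set coordinate methods repeatedly scan the variables they have set aside. We show that, when cost is measured in partial derivatives, most of these scans can be avoided. Consider minimizing, over a box in $\mathbb R^n$, the sum of a convex function with globally $L$-Lipschitz gradient and a coordinate-separable convex function. Suppose that a solution has $\ell_1$-norm at most $R$, and let $K=LR^2/\varepsilon$. For $1\le K\le n^3$, we give a randomized method that always returns an $\varepsilon$-solution and evaluates $\tilde O(n+n^{4/5}K^{2/5})$ partial derivatives in expectation. Methods that move only the variables they have already discovered need $\Omega(nK^{1/3})$, which is also the cost of the recent optimal full-gradient methods. For $K\le\sqrt n$ our bound is optimal up to logarithms. In that range we also prove that, once the initial gradient is known, $\tilde\Theta(K^2)$ further partial derivatives are necessary and sufficient. The method queries small dense perturbations of its iterates, and the results concern oracle complexity, not running time.

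**Key words:** Coordinate descent, active-set identification, oracle complexity, $\ell_1$ regularization.

**AMS Classification:** 90C25, 90C06, 90C60, 68Q25

## 1 Introduction

When a large problem has a sparse solution, coordinate descent should spend its effort on the few variables that matter. The Active BCDM of Lopes, Santos and Silva [14, 15] does so by alternating cycles of coordinate steps with an identification step. That step requires a *scan*, that is, the evaluation of all $n$ partial derivatives. The method is fast in practice, but its authors point out that their worst-case reasoning does not reflect the gain. Bounds on the time needed to reach the optimal face [18] are likewise derived from convergence rates for the full problem. This raises a basic question: how many scans does identification require?

Let $L$ be the Lipschitz constant of the gradient, let $R$ bound the $\ell_1$-norm of a solution, and set $K=LR^2/\varepsilon$. In terms of these parameters, accelerated coordinate descent [9, 21] uses $O(nK^{1/2})$ partial derivatives. For smooth objectives, it was recently shown that $\tilde O(K^{1/3})$ full gradients suffice and that this number is optimal [13, 16]; see [19] for quadratics. This amounts to $\tilde O(nK^{1/3})$ partial derivatives. Cutting-plane methods [25] use $\tilde O(n^2)$, so the range of interest is $K\le n^3$.

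The bound $nK^{1/3}$ looks like a natural limit. The relevant variables may form a chain in which each one violates its optimality condition only after the previous one has moved, so that each link costs a scan. Proposition 2 makes this argument rigorous for a class that contains the usual coordinate and active-set methods.

We show that the limit can be passed. If variable $j$ influences the derivative of variable $i$, then, by the symmetry of second derivatives, $i$ influences the derivative of $j$. We can therefore perturb all variables at once and read only the derivatives of those that have moved. We call this a *probe*. For convex problems with a coordinate-separable nonsmooth term, we prove the following.

- A single scan and $O(K^2\log^2 n)$ further partial derivatives give expected error $\varepsilon$ (Theorem 1). For $K\le\sqrt n$, the term $K^2$ cannot be improved by any method (Theorem 3).
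- For $k\le n$, the expected cost of $\tilde O(k)$ scans gives error $\tilde O(LR^2/(\sqrt n\,k^{5/2}))$, in place of $LR^2/k^3$. Equivalently, $\tilde O(n+n^{4/5}K^{2/5})$ partial derivatives suffice for $K\le n^3$ (Theorem 2). This improves on $nK^{1/3}$ by a power of $n$ whenever $K=n^a$ with $0<a<3$.
- Suppose the solution has at most $s$ nonzero entries and quadratic growth holds with condition number $\kappa$. If $s\kappa\le\sqrt n$, halving the distance to the solution costs $\tilde O(n)$ partial derivatives in expectation. The zero variables are identified without strict complementarity (Corollary 1).

Several ingredients are borrowed. Hessian symmetry was used to save finite differences by Powell and Toint [20]. A probe combines sampling from a difference of iterates [5] with the symmetric difference estimator of [22]. The closest results in spirit use random directions to exploit sparsity or $\ell_1$ geometry [3, 8], but they need function values or directional derivatives, which our oracle does not provide. Approximate gradients have been used to select coordinates in [12, 24]. We maintain estimates on dyadic intervals as in [2]. Our outer loop is a contracting proximal method [6] with continuation, as in [26], and we charge its inner work to the movement of the iterates, as in [4].

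The text is organized as follows. Section 2 fixes the setting and Section 3 introduces probes. Section 4 presents a coordinate method with identification by probes, which is accelerated in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Background

We consider the problem of [14] with scalar blocks,

$$\min_{l\le x\le u}\ f(x)+\sum_{i=1}^n\psi_i(x_i),\tag{1}$$

where $n\ge3$, each $\psi_i:\mathbb R\to\mathbb R$ is convex, and the bounds may be infinite. We start at the origin and assume $l\le0\le u$. Let $\Psi$ be the sum of the $\psi_i$ and the indicator function of the box, and let $F=f+\Psi$. The Euclidean norm is denoted by $\|\cdot\|$.

**Assumption 1.** *The function $f$ is convex and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$. Problem (1) has a solution $x^*$ with $\|x^*\|_1\le R$. The numbers $L$ and $R$ are known.*

Write $F^*=F(x^*)$. An *$\varepsilon$-solution* is a point $x$ with $F(x)-F^*\le\varepsilon$. We always take $K=LR^2/\varepsilon\ge1$.

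A method accesses $f$ only by choosing $x\in\mathbb R^n$ and an index $i$, and receiving $\nabla_i f(x)$. Its *cost* is the number of such evaluations. The function $\Psi$ is known, and auxiliary problems that do not involve $f$ are solved exactly. The notation $\tilde O$ hides absolute constants and fixed powers of the logarithms of the parameters involved.

Replacing $F(x)$ by $F(Rx)/(LR^2)$, we may assume in the proofs that $L=R=1$ and $\varepsilon=1/K$.

## 3 Probes

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex with 1-Lipschitz gradient. Fix $x,y\in\mathbb R^n$ and $\sigma>0$, and let $\rho=\|y-x\|_1$. Draw independently

- an index $j$, with probability $|y_j-x_j|/\rho$;
- a uniformly distributed point $p$ of the segment $[x,y]$;
- a standard Gaussian vector $v\in\mathbb R^n$.

The *probe* for $(x,y)$ is

$$X=\rho\,\operatorname{sign}(y_j-x_j)\,\zeta\,v,\qquad \zeta=\frac{\nabla_j\varphi(p+\sigma v)-\nabla_j\varphi(p-\sigma v)}{2\sigma}.$$

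If $x=y$, we set $X=0$. A probe costs two partial derivatives, yet it estimates every component of the change in the gradient.

**Lemma 1.** *A probe satisfies*

$$\|\mathbb EX-(\nabla\varphi(y)-\nabla\varphi(x))\|_\infty\le\sigma n,\qquad \mathbb EX_i^2\le4\rho^2,\qquad \mathbb E\|X\|_\infty^2=O(\rho^2\log n).$$

*Proof.* Averaging over $j$ and integrating along the segment gives

$$\mathbb E[X\mid v]=\frac{\varphi(y+\sigma v)-\varphi(y-\sigma v)-\varphi(x+\sigma v)+\varphi(x-\sigma v)}{2\sigma}\,v .$$

Each first-order Taylor remainder lies in $[0,\sigma^2\|v\|^2/2]$. Hence the quotient differs from $(\nabla\varphi(y)-\nabla\varphi(x))^Tv$ by at most $\sigma\|v\|^2/2$. The first claim follows from $\mathbb Evv^T=I$ and $\mathbb E\|v\|^2|v_i|\le\sqrt{n(n+2)}\le2n$.

For fixed $j$ and $p$, the quantity $\zeta$ is an odd, 1-Lipschitz function of $v$. The Gaussian Poincaré inequality, $\operatorname{Var}H(v)\le\mathbb E\|\nabla H(v)\|^2$, gives $\mathbb E\zeta^2\le1$ and $\operatorname{Var}\zeta^2\le4$. Thus $\mathbb E\zeta^4\le5$. The other claims follow from the Cauchy–Schwarz inequality, since $\mathbb Ev_i^4=3$ and $\mathbb E\|v\|_\infty^4=O(\log^2n)$. □

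**Lemma 2.** *Given $\tau>0$ and $\delta\in(0,1/2)$, one can estimate $\nabla\varphi(y)-\nabla\varphi(x)$ within $\tau$ in the $\ell_\infty$-norm, with failure probability at most $\delta$, at cost*

$$O\big((1+\|y-x\|_1^2/\tau^2)\log(n/\delta)\big).$$

*Proof.* Take $\sigma\le\tau/(2n)$ and average $1+\lceil64\rho^2/\tau^2\rceil$ independent probes. By Lemma 1 and Chebyshev's inequality, each component of the average has error at most $\tau$ with probability at least $3/4$. Take the componentwise median of $O(\log(n/\delta))$ independent averages. □

This already shows that one scan can be enough.

**Theorem 1.** *Under Assumption 1, given $\nabla f(0)$, one can compute a point $\bar x$ with $\mathbb EF(\bar x)-F^*\le\varepsilon$ from $O(K^2\log^2n)$ further partial derivatives.*

*Proof.* Let $\chi(x)$ equal $\Psi(x)+\nabla f(0)^Tx$ on the unit $\ell_1$-ball and $+\infty$ outside it. On the ball, $F=f_0+\chi$, where $f_0(x)=f(x)-\nabla f(0)^Tx$.

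A multiple of $\|\cdot\|_{1+1/\ln n}^2$ is 1-strongly convex in the $\ell_1$-norm and has Bregman distance $B=O(\log n)$ on this ball; see [1]. We apply composite mirror descent [7]. Let $x^1$ minimize $\chi$, let $X^t$ be a fresh probe for $(0,x^t)$ with $\varphi=f$, and set

$$x^{t+1}=\operatorname*{argmin}_x\ \{\eta\,(X^t)^Tx+\eta\,\chi(x)+B(x,x^t)\}.$$

The optimality condition and strong convexity give

$$(X^t)^T(x^t-x^*)+\chi(x^{t+1})-\chi(x^*)\le\frac{B(x^*,x^t)-B(x^*,x^{t+1})}{\eta}+\frac\eta2\|X^t\|_\infty^2 .$$

Sum over $t\le N$ and use $\chi(x^1)\le\chi(x^{N+1})$. By Lemma 1 and convexity, the average $\bar x$ of $x^1,\dots,x^N$ satisfies

$$\mathbb EF(\bar x)-F^*\le O(\log n)\Big(\frac1{\eta N}+\eta\Big)+2\sigma n .$$

Choose $\eta=N^{-1/2}$, $\sigma=\varepsilon/(4n)$ and $N$ of order $K^2\log^2n$. □

## 4 Coordinate descent with identification by probes

For higher accuracy we use probes only to decide which variable to release. All steps are computed from exact partial derivatives.

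### 4.1 The regularized subproblem

Fix $\beta\in(0,1]$. For $z\in\mathbb R$, define

$$w(z)=1+\frac{|z|}\beta,\qquad q(z)=\beta\big[(\beta+|z|)\ln w(z)-|z|\big],\qquad \theta(z)=2\beta\operatorname{sign}(z)\big(\sqrt{w(z)}-1\big).$$

Then $q''=(\theta')^2=1/w$. Kernels of this kind appear in [10, 23]. We apply $\theta$ to vectors componentwise, and write

$$D(y,z)=\sum_i\big[q(y_i)-q(z_i)-q'(z_i)(y_i-z_i)\big].$$

**Lemma 3.** *For $y,z\in\mathbb R^n$:*

(i) $\|\theta(y)-\theta(z)\|^2\le8D(y,z)$.

(ii) *If $y$ and $z$ agree outside a set $\mathcal I$, then*
$$\|y-z\|_1^2\le\|\theta(y)-\theta(z)\|^2\sum_{i\in\mathcal I}\big(w(y_i)+w(z_i)\big).$$

(iii) $\sum_{|z_i|\le\beta}z_i^2+\beta\sum_{|z_i|>\beta}|z_i|\le2\|\theta(z)\|^2$.

*Proof.* It suffices to prove (i) for scalars. If $yz\ge0$, let $a=w(y)$ and $b=w(z)$. Then

$$D(y,z)=\beta^2[a\ln(a/b)-a+b]\ge\beta^2(\sqrt a-\sqrt b)^2=\tfrac14(\theta(y)-\theta(z))^2.$$

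If $yz<0$, then $D(y,z)\ge D(y,0)+D(0,z)\ge\frac14(\theta(y)^2+\theta(z)^2)$, which gives (i).

Since $w$ is convex and $\theta'=w^{-1/2}$,

$$(y_i-z_i)^2\le\max\{w(y_i),w(z_i)\}\,(\theta(y_i)-\theta(z_i))^2.$$

The Cauchy–Schwarz inequality gives (ii), and the choice $y=0$ gives (iii). □

Our subproblems have the form

$$\min_z\ \Phi(z)=\varphi(z)+\sum_i\omega_i(z_i),\tag{2}$$

where $\varphi$ is convex with 1-Lipschitz gradient and each $\omega_i-q$ is proper, closed and convex. Since $q$ is strictly convex and superlinear, there is a unique minimizer $z^\circ$, and

$$D(z,z^\circ)\le\Phi(z)-\Phi(z^\circ).\tag{3}$$

The same holds when some variables are held fixed.

For $z\in\operatorname{dom}\Phi$ and $g\in\mathbb R$, let $m_i(y)=g(z_i-y)+\omega_i(z_i)-\omega_i(y)$. Define

$$\gamma_i=\max_y m_i(y),\qquad d_i=\max_y\big\{m_i(y)-\tfrac12(y-z_i)^2\big\},\qquad r_i=\sqrt{2d_i}.$$

Denote the two maximizers by $\hat z_i$ and $z_i^+$, respectively. Unless stated otherwise, $g=\nabla_i\varphi(z)$.

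The *coordinate step* $z_i\leftarrow z_i^+$ is the one used in [14], and it decreases $\Phi$ by at least $d_i$. The full step $z\leftarrow z^+$ decreases $\Phi$ by at least $\sum_id_i$. Linearizing $\varphi$ at $z$ and applying (3) to the linearized problem gives

$$\Phi(y)\ge\Phi(z)-\sum_i\gamma_i+D(y,\hat z)\qquad\text{for all }y.\tag{4}$$

Likewise, changing only the variables in a set $\mathcal I$ cannot decrease $\Phi$ by more than $\sum_{i\in\mathcal I}\gamma_i$.

**Lemma 4.** *The residual $r_i$ is a 1-Lipschitz function of $g$. If $r_i<\beta/4$, then $\gamma_i\le8w(z_i)d_i$.*

*Proof.* The function maximized in the definition of $d_i$ is 1-strongly concave and vanishes at $z_i$. Hence $|z_i^+-z_i|\le r_i$. If $g$ is replaced by $g+e$, the new maximum is at most

$$\max_y\big\{d_i-\tfrac12(y-z_i^+)^2+e(z_i-y)\big\}\le\tfrac12(r_i+|e|)^2 .$$

This proves the first claim.

Write $w=w(z_i)$. Let $y$ be the point of the segment $[z_i,\hat z_i]$ at distance $b=\min\{|\hat z_i-z_i|,\beta w\}$ from $z_i$. On $[z_i,y]$ we have $q''\ge1/(2w)$, and $m_i$ is largest at $y$. Therefore $m_i(y)\ge b^2/(4w)$. Testing the point $z_i+t(y-z_i)$ with $t=1/(4w)$ gives

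$$d_i\ge t\,m_i(y)-\frac{t^2b^2}2\ge\frac{m_i(y)}{8w}\ge\frac{b^2}{32w^2}.$$

If $r_i<\beta/4$, this forces $b<\beta w$. Then $y=\hat z_i$ and $m_i(y)=\gamma_i$. □

### 4.2 The method

As in Active BCDM, each cycle works on a set $\mathcal I$ of free variables. Here the set can grow during the cycle without a scan.

---

**Algorithm 1** Coordinate descent with identification by probes

Given (2) and $z\in\operatorname{dom}\Phi$, repeat the following *cycle*.1. Scan at $z$. If $\sum_i\gamma_i\le\beta^2$, return $(z,\hat z)$.
2. Set $z\leftarrow z^+$ and scan again. Put $z^0=z$, $g^0=\nabla\varphi(z)$ and $\mathcal I=\{i:|z_i|>\beta\}$.
3. For $j=1,2,\dots$, perform the following *round*.
   - (a) Repeat the following until the test succeeds. With probability $1/(1+|\mathcal I|)$, test whether $\sum_{i\in\mathcal I}\gamma_i\le\beta^2/2$. Unless this test was made and succeeded, draw $i\in\mathcal I$ with probability proportional to $w(z_i)$ and take a coordinate step.
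   - (b) Put $z^j=z$. Let $2^\nu$ be the largest power of two dividing $j$, and let $j^-=j-2^\nu$. Obtain $g^j$ by adding to $g^{j^-}$ the estimate of Lemma 2 for $(z^{j^-},z^j)$, with $\tau=\beta/(32(\nu+1)^2)$ and $\delta=1/(4j^2)$.
   - (c) If $\mathcal I=\{1,\dots,n\}$, end the cycle. Otherwise, choose $i\notin\mathcal I$ with the largest residual as computed from $g^j$, and evaluate $\nabla_i\varphi(z)$. If the true residual is less than $\beta/8$, end the cycle. If not, take a coordinate step on $i$ and add $i$ to $\mathcal I$.

---

The stopping test uses exact derivatives, so failed estimates cannot affect correctness.

**Proposition 1.** *Let $z^{\rm in}$ be the initial point, and set*

$$\Gamma=\Phi(z^{\rm in})-\Phi(z^\circ),\qquad S=1+\frac{\|\theta(z^\circ)\|^2+\Gamma}{\beta^2}.$$

*Algorithm 1 terminates almost surely, and its expected cost is $\tilde O\big(n+S(1+\Gamma/\beta^2)\big)$.*

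*Proof.* We bound the size of the free set, and then the cost of the scans, the coordinate steps and the probes.

*The free set.* The objective never increases. By (3) and Lemma 3(i), every iterate satisfies

$$\|\theta(z)\|^2\le2\|\theta(z^\circ)\|^2+16\Gamma\le16\beta^2S.$$

Lemma 3(iii) then gives $\sum_{|z_i|>\beta}|z_i|/\beta\le32S$.

Each addition to $\mathcal I$ decreases $\Phi$ by at least $\beta^2/128$. Thus a cycle that decreases $\Phi$ by $\Gamma'$ has

$$J\le1+128\,\Gamma'/\beta^2\tag{5}$$

rounds, and $|\mathcal I|\le160S$ at all times. For any free set $\mathcal I$ and any iterate $z$ of the run, it follows that

$$\sum_{i\in\mathcal I}w(z_i)\le2|\mathcal I|+32S=O(S).\tag{6}$$

*Scans.* Call a cycle *accurate* if all of its estimates meet their tolerances. Each estimate uses fresh randomness, so a cycle is accurate with conditional probability at least $1-\sum_j1/(4j^2)>1/2$.

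The indices $j,j^-,(j^-)^-,\dots$ have distinct values of $\nu$. In an accurate cycle, therefore,

$$\|g^j-\nabla\varphi(z^j)\|_\infty\le\frac\beta{32}\sum_{\nu\ge0}(\nu+1)^{-2}<\frac\beta{16}.$$

By Lemma 4, at the end of such a cycle every $i\notin\mathcal I$ has $r_i<\beta/8+2\beta/16=\beta/4$. These variables also satisfy $|z_i|\le\beta$, so $\gamma_i\le16d_i$.

The variables in $\mathcal I$ contribute at most $\beta^2/2$ to $\sum_i\gamma_i$. Hence either the next Step 1 returns, or the next Step 2 decreases $\Phi$ by at least

$$\frac1{32}\sum_i\gamma_i\ge\frac1{32}\max\{\beta^2,\ \Phi(z)-\Phi(z^\circ)\}.$$

There can be only $O(\log(2+\Gamma/\beta^2))$ accurate cycles. The expected number of all cycles has the same order, and each uses two scans. By (5), the expected number of rounds is $\tilde O(1+\Gamma/\beta^2)$.

*Coordinate steps.* Each repetition in Step 3(a) has conditional expected cost at most two.

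Suppose a repetition starts with $\sum_{\mathcal I}\gamma_i>\beta^2/2$. Either some $i\in\mathcal I$ has $d_i\ge\beta^2/32$, or Lemma 4 applies to all $i\in\mathcal I$. In both cases $\sum_{\mathcal I}w(z_i)d_i\ge\beta^2/32$. By (6), the conditional expected decrease is $\Omega(\beta^2/S)$. The total decrease is at most $\Gamma$, so the expected number of these repetitions is $O(S\Gamma/\beta^2)$.

Every other repetition ends Step 3(a) with probability at least $1/(1+160S)$. There are $O(S)$ of them per round in expectation. In particular, every round terminates almost surely, and the total expected cost of Steps 3(a) and 3(c) is $\tilde O(S(1+\Gamma/\beta^2))$.

*Probes.* The points $z^{j^-}$ and $z^j$ agree outside the free set of round $j$. Let $y$ minimize $\Phi$ over the variables in that set, with the others fixed. Step 3(a) ensures $\Phi(z^j)-\Phi(y)\le\beta^2/2$, so (3) gives

$$D(z^{j^-},y)+D(z^j,y)\le\Phi(z^{j^-})-\Phi(z^j)+\beta^2.$$

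By Lemma 3(i), Lemma 3(ii) and (6),

$$\|z^j-z^{j^-}\|_1^2\le O(S)\big(\Phi(z^{j^-})-\Phi(z^j)+\beta^2\big).$$

For fixed $\nu$, the intervals $(j^-,j]$ are disjoint, so the corresponding decreases add up to at most $\Gamma'$. There are at most $1+\log_2J$ values of $\nu$. By Lemma 2 and (5), the probes of the cycle cost

$$\tilde O\big(J+S(\Gamma'+J\beta^2)/\beta^2\big)=\tilde O\big(S(1+\Gamma'/\beta^2)\big).$$

Summing over the cycles completes the proof. □

## 5 The accelerated method

We first arrange that the initial gap is small. In the notation of the proof of Theorem 1, the origin minimizes $f_0$ and $x^1$ minimizes $\chi$. Hence

$$F(x^1)-F^*\le f_0(x^1)-f_0(0)\le1/2.$$

Move the origin to $x^1$, double $R$ and normalize again. At the price of one scan and a factor of four in the final error, we may assume

$$L=1,\qquad\|x^*\|_1\le1,\qquad F(0)-F^*\le1.\tag{7}$$

Given an integer $k\ge1$, set

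$$\beta=\frac1{\sqrt{k(n+k)}},\qquad \Lambda=1+\ln\Big(1+\frac1\beta\Big),\qquad p=\Big\lceil3\log_2\frac1\beta\Big\rceil,\qquad a_t=\frac t2,\qquad A_t=\frac{t(t+1)}4 .$$

Note that $k\beta\le1$, $p=O(\Lambda)$, $A_{t+1}=A_t+a_{t+1}$ and $a_{t+1}^2\le A_{t+1}$. In this section, superscripts count outer iterations.

---

**Algorithm 2** Accelerated method with identification by probes

Set $x^0=z^0=c^0=0$. For $t=0,\dots,k-1$:

1. Define $y_t(z)=(A_tx^t+a_{t+1}z)/A_{t+1}$ and
$$G_t(z)=A_{t+1}f(y_t(z))+a_{t+1}\Psi(z)+A_t\Psi(x^t)-A_{t+1}F^*.$$
2. Set $z=z^t$. For $\lambda=2^{-p},2^{-p+1},\dots,1$, apply Algorithm 1 to $\Phi_\lambda=\lambda G_t+D(\cdot,c^t)$ from $z$, and call its output $(z,\hat z)$.
3. Set $z^{t+1}=z$, $c^{t+1}=\hat z$ and $x^{t+1}=y_t(z)$.

Return $x^k$.

---

The constant terms in $G_t$ serve only the analysis, and the method does not need $F^*$. Each $\Phi_\lambda$ has the form (2), because $\lambda a_{t+1}^2/A_{t+1}\le1$. A partial derivative of its smooth part costs one partial derivative of $f$.

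**Lemma 5.** *For $1\le t\le k$, we have $A_t(F(x^t)-F^*)\le G_{t-1}(z^t)$ and*

$$G_{t-1}(z^t)+D(x^*,c^t)+\sum_{j<t}D(z^{j+1},c^j)\le\beta\Lambda.\tag{8}$$

*Proof.* Convexity of $\Psi$ and of $f$ gives, for every feasible $z$,

$$0\le A_{t+1}\big(F(y_t(z))-F^*\big)\le G_t(z)\le A_t\big(F(x^t)-F^*\big)+a_{t+1}\big(F(z)-F^*\big).\tag{9}$$

This proves the first claim. It also shows that $G_0(x^*)=0$, and that $G_t(x^*)\le G_{t-1}(z^t)$ for $t\ge1$.

Inequality (4) for the call with $\lambda=1$, evaluated at $x^*$, gives

$$G_t(z^{t+1})+D(z^{t+1},c^t)+D(x^*,c^{t+1})\le G_t(x^*)+D(x^*,c^t)+\beta^2 .$$

Sum these inequalities. Since $q(z)\le zq'(z)=\beta|z|\ln w(z)$, we have $D(x^*,0)+k\beta^2\le\beta\Lambda$, which yields (8). □

Inequality (8) bounds Bregman distances, whereas Proposition 1 depends on objective gaps. The continuation in $\lambda$ connects the two.

**Lemma 6.** *Over all calls to Algorithm 1, the initial gaps $\Gamma$ add up to $O(\beta\Lambda^2)$. Every call has $S=O(\Lambda^2/\beta)$.*

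*Proof.* We first show that $G_t(z^t)=O(k\Lambda^2)$. For $t=0$, this follows from (7) and (9).

For $t\ge1$, apply Lemma 3(i) and (8) along the chain $0,\ x^*,\ c^{t-1},\ z^t$. This gives $\|\theta(z^t)\|^2=O(\beta\Lambda)$, and hence $\|z^t\|=O(\Lambda)$ by Lemma 3(iii). Write $F-F^*=\tilde f+\tilde\Psi$, where

$$\tilde f(z)=f(z)-f(x^*)-\nabla f(x^*)^T(z-x^*).$$

Then $0\le\tilde f(z)\le\|z-x^*\|^2/2$, and $\tilde\Psi\ge0$ by the optimality of $x^*$. The linear terms cancel in $G_{t-1}$, so

$$G_{t-1}(z)=A_t\tilde f(y_{t-1}(z))+a_t\tilde\Psi(z)+A_{t-1}\tilde\Psi(x^{t-1}).$$

Thus $a_t\tilde\Psi(z^t)\le\beta\Lambda$. By (8), (9) and $a_{t+1}\le2a_t$,

$$G_t(z^t)\le3\beta\Lambda+a_{t+1}\tilde f(z^t)=O(k\Lambda^2).$$

Next, (4) with $y=z$ shows that $D(z^t,c^t)\le\beta^2$. Since $\Phi_\lambda\ge0$ and $2^{-p}\le\beta^3$, the first call of iteration $t$ has

$$\Gamma\le\beta^3G_t(z^t)+\beta^2=O(\beta^2\Lambda^2).$$

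Now let $z$ and $z'$ be the outputs for $\lambda$ and $2\lambda$. By (4), each is within $\beta^2$ of the optimal value of its subproblem. Since $\Phi_{2\lambda}=2\Phi_\lambda-D(\cdot,c^t)$, the call with parameter $2\lambda$ has

$$0\le\Gamma\le\Phi_{2\lambda}(z)-\Phi_{2\lambda}(z')+\beta^2\le3\beta^2+D(z',c^t)-D(z,c^t).\tag{10}$$

These bounds telescope. The gaps of iteration $t$ therefore add up to at most $O(\beta^2\Lambda^2)+D(z^{t+1},c^t)$. The first claim follows from (8) and $k\beta\le1$.

Finally, (10) shows that every output $z$ of iteration $t$ satisfies

$$D(z,c^t)\le D(z^{t+1},c^t)+3p\beta^2=O(\beta\Lambda).$$

By (3), the minimizer $z^\circ$ of the same call has $D(z,z^\circ)\le\beta^2$. Lemma 3(i) along the chain $0,\ x^*,\ c^t,\ z,\ z^\circ$ gives $\|\theta(z^\circ)\|^2=O(\beta\Lambda)$. Together with the first claim, this bounds $S$. □

We can now state the main result.

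**Theorem 2.** *Under Assumption 1, for every $k\ge1$, Algorithm 2 with the initialization above terminates almost surely. Its output satisfies*

$$F(x^k)-F^*\le C\,\frac{LR^2\log(n+k)}{k^{5/2}\sqrt{n+k}},$$

*where $C$ is an absolute constant, and its expected cost is $\tilde O(k(n+k))$. In particular, for $1\le K\le n^3$, an $\varepsilon$-solution is obtained from an expected number of*

$$\tilde O\big(n+n^{4/5}K^{2/5}\big)$$

*partial derivatives.*

*Proof.* Under (7), Lemma 5 bounds the error by $\beta\Lambda/A_k\le4\beta\Lambda/k^2$. Undoing the normalization gives the stated estimate.

There are $k(p+1)$ calls to Algorithm 1. Apply Proposition 1 to each, conditionally on its input. The bounds of Lemma 6 hold almost surely, so the total expected cost is

$$\tilde O\Big(kn+\frac k\beta+\frac1\beta\cdot\frac{\beta}{\beta^2}\Big)=\tilde O\big(k(n+k)\big).$$

Accuracy $\varepsilon$ is reached with $k=\tilde O\big(1+\min\{(K^2/n)^{1/5},K^{1/3}\}\big)$. The cost is then $\tilde O(n+n^{4/5}K^{2/5}+K^{2/3})$. The last term is dominated by the second when $K=O(n^3)$. □

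Restarting from sparsified points, as in [11], gives a global bound for identification.

**Corollary 1.** *Let $f$ be convex with $L$-Lipschitz gradient. Suppose that $x^*$ has at most $s$ nonzero entries, that $\|x^*\|\le\varrho$, and that*

$$F(x)-F^*\ge\tfrac\mu2\|x-x^*\|^2\quad\text{for all feasible }x.$$

*Assume that $L,s,\varrho,\mu$ are known, with $\kappa=L/\mu\ge1$ and $s\kappa\le n^3$. For every $j\ge1$, a feasible point $\bar x$ with $\|\bar x-x^*\|\le2^{-j}\varrho$ can be computed at expected cost*

$$j\cdot\tilde O\big(n+n^{4/5}(s\kappa)^{2/5}\big).$$

*The set $\{i:|\bar x_i|>2^{-j}\varrho\}$ is contained in the support of $x^*$. It equals the support once $2^{1-j}\varrho<\min\{|x_i^*|:x_i^*\ne0\}$.*

*Proof.* Suppose that $\bar x$ is feasible, has at most $s$ nonzero entries, and lies within distance $b$ of $x^*$. Initially, take $\bar x=0$ and $b=\varrho$.

Apply Theorem 2 with origin $\bar x$, $R=\sqrt{2s}\,b$ and $\varepsilon=\mu b^2/32$, so that $K=64s\kappa$. The output $x$ lies within $b/4$ of $x^*$. Keep its $s$ entries of largest absolute value and set the others to zero. The resulting point is feasible and is at least as close to $x$ as $x^*$ is. It therefore lies within $b/2$ of $x^*$.

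Repeat this $j$ times. The assertions about the support follow from the distance bound. □

## 6 Lower bounds

For $K>4$, every method needs $\Omega(n)$ partial derivatives. Indeed, an $\varepsilon$-solution for $f(x)=\frac12\|x-e_i\|^2$ determines $i$, and each evaluation tests only one index. Thus Theorem 2 is optimal up to logarithms for $4<K\le\sqrt n$.

### 6.1 Methods that move only discovered variables

Consider problems with $\psi_i=0$ and $x\ge0$. An index is *discovered* once the oracle has returned a nonzero derivative for it. A method is *conventional* if its query points and its output vanish at all undiscovered indices.

When started at the origin, Active BCDM is conventional, as are the usual cyclic, greedy and accelerated coordinate methods. The next bound is Nesterov's chain argument [17] with the coordinates permuted at random.

**Proposition 2.** *Let $8\le K\le n^3$. A conventional method that always returns an $\varepsilon$-solution has expected cost $\Omega(nK^{1/3})$ on some instance satisfying Assumption 1.*

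*Proof.* Let $s=\lfloor K^{1/3}/2\rfloor\le n/2$ and $a=2/s$. For a uniformly random permutation $\pi$, define

$$f(x)=\frac18\Big[(a-x_{\pi_1})^2+\sum_{j<s}(x_{\pi_j}-x_{\pi_{j+1}})^2+x_{\pi_s}^2\Big]+\frac12\sum_{j>s}x_{\pi_j}^2 .$$

We may take $L=R=1$, since the nonzero entries of the solution are $x^*_{\pi_j}=a(1-j/(s+1))$ for $j\le s$. The optimal value is $a^2/(8(s+1))$.

Indices are discovered in the order $\pi_1,\pi_2,\dots$. A point supported on the first $j$ of them has value at least $a^2/(8(j+1))$. If $j\le(s-1)/2$, its error is at least $1/(4s^3)>1/K$. Hence at least $s/2$ discoveries are needed.

Given the history up to the $j$-th discovery, $\pi_{j+1}$ is uniform among the $n-j$ undiscovered indices. Each later evaluation tests at most one candidate. Every discovery therefore costs at least $n/4$ evaluations in expectation. □

This instance has $\kappa=O(s^2)$. For $s$ of order $n^{1/6}$, Corollary 1 identifies its entire support at cost $\tilde O(n)$, whereas conventional methods need $\Omega(n^{7/6})$.

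### 6.2 Arbitrary methods

**Theorem 3.** *There are absolute constants $c,K_0>0$ with the following property. Let $K_0\le K\le\sqrt n$. Consider any randomized method that is given $\nabla f(0)$ and evaluates at most $cK^2$ partial derivatives at arbitrary points. There is a bound-constrained quadratic problem satisfying Assumption 1 on which it returns an $\varepsilon$-solution with probability less than $1/2$.*

*Proof.* We construct a random instance, show that solving it reveals part of a hidden set, and bound how much of that set a method can find.

*The instance.* Let $s$ be a large integer. Let $\xi\in\mathbb R^{s^2\times s}$ have independent standard Gaussian entries. Independently, let $b\in\{0,1\}^{s^2}$ have independent entries with mean $1/s$, and write $P=\{i:b_i=1\}$. Put

$$M=\frac{\xi-b\mathbf 1^T}{8s},\qquad\lambda=\frac1{16}.$$

For $x\in\mathbb R^s$ and $y\in\mathbb R^{s^2}$, subject to $y\ge0$, consider

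$$f(x,y)=\tfrac12\|x-\mathbf 1\|^2+\tfrac12\|y\|^2+y^TMx+\lambda\mathbf 1^Ty .$$

The gradient at the origin does not depend on $M$.

With probability tending to one as $s\to\infty$, we have $\|\xi\|\le2s$ and $s/2\le|P|\le2s$, and every row average of $\xi$ lies in $[-1/4,1/4]$. Call such an instance *regular*. A regular instance has $\|M\|\le1/2$, so $f$ is convex and we may take $L=3/2$.

*What a solution reveals.* In a regular instance, $\lambda+(M\mathbf 1)_i$ lies in $[\lambda/2,3\lambda/2]$ for $i\notin P$, and in $[-3\lambda/2,-\lambda/2]$ for $i\in P$. Hence, for $y\ge0$,

$$f(x,y)\ge\tfrac14\|x-\mathbf 1\|^2+\tfrac\lambda2\|y\|_1+\sum_{i\in P}\big(\tfrac14y_i^2-2\lambda y_i\big).\tag{11}$$

Each term of the sum is at least $-4\lambda^2$. So $f(x,y)\le0$ implies $\|y\|_1\le s$ and $\|x\|_1\le2s$. Also, $f(\mathbf 1,\lambda b/2)\le-\lambda^2s/16$. We may therefore take $R=3s$.

Let $\varepsilon_0=\lambda^2s/32$, so that $LR^2/\varepsilon_0=C_0s$ for an absolute constant $C_0>2$. Choose $s=\lfloor K/C_0\rfloor$. Then $\varepsilon\le\varepsilon_0$ and $s+s^2\le n$. The remaining variables do not appear in the objective.

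For an $\varepsilon$-solution, define $T=\{i:y_i\ge\lambda/256\}$. Its objective value is at most $-\lambda^2s/32$, so $|T|\le4096s$. Inequality (11) gives

$$-\lambda^2s/32\ge-4\lambda^2|P\cap T|-\lambda^2s/64,$$

that is,

$$|P\cap T|\ge s/256.\tag{12}$$

For an arbitrary output, define $T$ in the same way, and replace it by the empty set if $|T|>4096s$.

*What the method can learn.* From now on we do not condition on regularity. Let $\alpha=10^{-4}$, and allow $N\le\alpha^2s^2$ evaluations.

We strengthen the oracle so that a derivative with respect to $y_i$ reveals the entire $i$-th row of $M$. A derivative with respect to $x_j$ reveals one linear measurement of column $j$.

At the end of the run, let $\Pi_j$ be the orthogonal projector onto the span of the measurement vectors for column $j$, including the unit vectors of the revealed rows. Put $\ell_i=\sum_j\|\Pi_je_i\|^2$. Taking traces shows that the sum of $\ell_i$ over the unrevealed rows is at most $N$.

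Define the event $E_i=\{\ell_i\le\alpha,\ i\notin T\}$. For large $s$, in every run, at most $N+N/\alpha+4096s\le3\alpha s^2$ of these events fail. Consequently,

$$\sum_i\mathbb P(E_i^c\mid b_i=0)\le4\alpha s^2.\tag{13}$$

Fix the method's random seed and all entries of $b$ except $b_i$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the observations when $b_i=0$ and $b_i=1$.

After Gram–Schmidt orthogonalization within each column, the observations are adaptively chosen orthonormal measurements of $8sM$. Given the past, each is Gaussian with variance one. Changing $b_i$ shifts the mean of the $t$-th measurement by a predictable amount $m_t$, and $\sum_tm_t^2=\ell_i$. If $\zeta_t$ denotes the centered measurement under $\mathbb P_1$, the likelihood ratio is

$$\mathcal L=\frac{d\mathbb P_0}{d\mathbb P_1}=\exp\Big(-\sum_tm_t\zeta_t-\frac{\ell_i}2\Big).$$

The variable $\mathcal L^2e^{-\ell_i}$ is the final value of an exponential martingale, so it has mean one under $\mathbb P_1$. The Cauchy–Schwarz inequality gives $\mathbb P_0(E_i)^2\le e^\alpha\,\mathbb P_1(E_i)$, and hence

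$$\mathbb P_1(E_i^c)\le\alpha+2\,\mathbb P_0(E_i^c).$$

Averaging over the fixed quantities and using (13), we obtain

$$\mathbb E|P\cap T|\le\frac1s\sum_i\mathbb P(E_i^c\mid b_i=1)\le9\alpha s<\frac s{1024}.$$

By Markov's inequality, (12) holds with probability at most $1/4$. Regular instances have probability tending to one, so for large $s$ the success probability is less than $1/2$ on at least one of them. □

By Markov's inequality, Theorem 1 applied with accuracy $\varepsilon/2$ succeeds with probability at least $1/2$. Theorems 1 and 3 therefore match up to a factor of order $\log^2n$.

## 7 Final remarks

We have shown that a chain of hidden variables does not require one scan per link. Derivatives of the variables that have moved contain enough information to select the next variable. Under Assumption 1, this gives a polynomial saving over all conventional methods for $K=n^a$ with $0<a<3$.

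The results have three limitations.

1. They count partial derivatives. A probe uses $O(n)$ arithmetic operations and queries dense, possibly infeasible, perturbations. It does not benefit from the cached residuals that make coordinate steps cheap for Lasso, and we claim no improvement in running time there.
2. They assume scalar blocks and a global Lipschitz constant. The block constants used in [9, 14, 21] can be much smaller, so those methods may have better bounds on particular instances.
3. Optimality is proved only for $K\le\sqrt n$. Whether $n^{4/5}K^{2/5}$ is the correct order for $\sqrt n<K<n^3$ remains open.
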